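# What Graph Neural Networks Cannot Approximate: Near-Quadratic Capacity for Weighted Dominating Set

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the depth $d$ and width $w$ of a message-passing graph neural network (GNN) govern its ability to approximate the minimum dominating set. Three results are presented. First, on weighted graphs with $n$ nodes, capacity is all or nothing. The ratio $O(\log n)$ is attainable with $dw=O(\log^2 n)$, but improving it to $\log n/(\log\log n)^8$ is shown to require $dw\ge n^{2-o(1)}$. That is essentially enough capacity for a $(1+\varepsilon)$-approximation. The bound is unconditional and allows node ids, randomness, and layers of unlimited computational power. Second, without weights the trade-off is gradual: for each integer $k\ge1$, the capacity needed for any fixed ratio strictly between $k$ and $k+1$ is $n^{1+1/k\pm o(1)}$. Third, the weighted bound is false in the CONGEST model, from which depth-width bounds are usually imported.

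## 1 Introduction

A basic question about any learning architecture is what one gains by making it larger. For graph neural networks, the question is especially relevant in combinatorial optimization, where networks are trained in the hope of outperforming simple heuristics on NP-hard problems.

Loukas (2020a) described the two ends of the scale. A sufficiently deep and wide GNN with node ids can compute any computable function of a connected graph. On the other hand, solving certain NP-hard problems exactly requires the *capacity* $dw$ to be nearly quadratic in the number of nodes. The latter result is obtained by transferring lower bounds from the CONGEST model of distributed computing.

Learned heuristics, however, are not expected to be exact. What one would like to know is how the *approximation ratio* improves with capacity. NP-hardness cannot settle this, since it is conditional and says nothing about layers of unlimited power. Known near-quadratic CONGEST bounds for NP-hard problems do not settle it either, since they concern ratios below two.

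This paper answers the question for the minimum dominating set, the graph version of set cover and a standard test case for GNNs (Sato et al., 2019; 2021).

| *problem* | *ratio* | *necessary $dw$* | *sufficient $dw$* |
|---|---|---|---|
| weighted | $O(\log n)$ | | $O(\log^2 n)$ |
| weighted | from $1+\varepsilon$ to $\log n/(\log\log n)^8$ | $n^{2-o(1)}$ | $\tilde O(n^2)$ |
| unweighted | fixed $\alpha\in(k,k+1)$ | $n^{1+1/k-o(1)}$ | $\tilde O(n^{1+1/k})$ |

*Table 1: Capacity and approximation of the minimum dominating set. The first two upper bounds follow from known algorithms. The other three bounds are proven here.*

### 1.1 Main results

**I. What GNNs can approximate.** Section 3 shows that, on unweighted graphs, capacity $\tilde O(n^{1+1/k})$ suffices for the ratio $k+\varepsilon$. It also gives a CONGEST algorithm that attains this ratio on *weighted* graphs in $\tilde O(n^{1+1/k})$ rounds.

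**II. What GNNs cannot approximate (and thus learn).** Section 4 shows that no GNN can match that algorithm. The main result, Theorem 4.1, states that on weighted graphs every ratio up to $\log n/(\log\log n)^8$ requires $dw\ge n^{2-o(1)}$. Theorem 4.2 shows that the unweighted exponent $1+1/k$ is optimal for all ratios below $k+1$. Both results hold on graphs of diameter at most five, so the obstacle is not the size of the receptive field.

### 1.2 Discussion

*Scaling can be almost useless over the whole subquadratic range.* As $dw$ grows from polylogarithmic to $n^{1.99}$, the best ratio on weighted graphs remains $(\log n)^{1-o(1)}$, close to that of the greedy algorithm.

*Node attributes change the picture.* A single scalar weight per node raises the cost of a large constant ratio from almost linear to almost quadratic.

*GNNs have limitations that CONGEST does not share.* A CONGEST node can send different messages to different neighbors, whereas a GNN node shows the same state to all of them. For the ratio in Theorem 4.1, this difference costs a factor of $n^{1-o(1)}$.

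**Relation to previous impossibility results.** Sato et al. (2019) bounded the ratios attainable by networks without unique ids, and Sato et al. (2021) showed that random features give nearly the greedy ratio on graphs of bounded degree. For networks with ids, the near-quadratic bounds of Loukas (2020a) concern exact solutions and come from Censor-Hillel et al. (2017). Loukas (2020b) applied communication complexity directly to graph isomorphism.

The closest work is that of Bachrach et al. (2019). They proved that exact dominating set needs $\tilde\Omega(n^2)$ CONGEST rounds. For logarithmic ratios, they obtained near-linear bounds for distance-two domination and for a restricted class of algorithms. They also showed that the usual reduction across one fixed cut cannot exclude a 2-approximation. Efron et al. (2020) used several parties to prove bounds for independent set, which are near-quadratic for ratios below $4/3$. To my knowledge, the only published bounds for unrestricted algorithms that approximate dominating set within large factors are the sublogarithmic locality bounds of Kuhn et al. (2016).

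On the algorithmic side, a recent preprint (arXiv:2612.31242) approximates vertex cover within $1+\varepsilon$ in near-linear CONGEST time, and asks what ratio is attainable in that time for dominating set. Theorem 3.2 gives $O(\log n/\log\log n)$.

**Borrowed techniques.** The passage from proof systems to covering problems is due to Lund & Yannakakis (1994) and Feige (1998). The version used here relies on perfect hashing, as in Alon et al. (1995). Nisan (2002) studied the communication complexity of approximate covering, and Bachrach et al. (2019) placed codes at the cut. The proof system of Section 4.3 combines holographic proofs (Babai et al., 1991), the round structure of sum-check (Lund et al., 1992), a quotient identity (see Papamanthou et al., 2013), and the low-degree test of Arora & Sudan (2003). Theorem 3.1 adapts element sampling from streaming set cover, where a similar exponent appears (Demaine et al., 2014; Assadi, 2017).

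**Limitations.** The bounds are worst-case and asymptotic, and the factor $(\log\log n)^8$ has not been optimized. The lower bounds do not cover an unrestricted readout function. The new upper bounds use exponential-time computation, so they establish tightness and are not meant as practical architectures.

**Notation.** Graphs are undirected and connected, with node ids $[n]=\{1,\dots,n\}$. The neighborhood of $v$ is $\mathcal N_v$, and $\mathcal N_v^*=\mathcal N_v\cup\{v\}$. A set is *dominating* if it meets every $\mathcal N_v^*$. Weights lie in $[n]$, and OPT is the least weight of a dominating set. The notation $\tilde O$ hides polylogarithmic factors, and $\log$ is base two.

## 2 The message-passing computational model

I use the model of Loukas (2020a). The initial state $x_v^{(0)}$ is the weight of $v$. Layers $i=1,\dots,d$ compute

$$x_v^{(i)}=\mathrm{Up}_i\Big(\sum_{u\in\mathcal N_v^*}\mathrm{Msg}_i\big(x_v^{(i-1)},x_u^{(i-1)},v,u\big)\Big).$$

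Each state consists of at most $w$ words of $\Theta(\log n)$ bits. The final state of a node says whether it is selected.

The functions $\mathrm{Msg}_i$ and $\mathrm{Up}_i$ are arbitrary, and may depend on $n$ and use randomness. Only states count toward the width. Equivalently, $x_v^{(i)}$ is an arbitrary function of $v$ and the pairs $(u,x_u^{(i-1)})$ with $u\in\mathcal N_v^*$, since messages from different senders can occupy different coordinates.

A network *attains ratio $\alpha$* if, on each $n$-node input, it selects a dominating set of weight at most $\alpha\,\mathrm{OPT}$ with probability at least $2/3$.

In CONGEST, a node has unlimited memory and sends a separate $O(\log n)$-bit message to each neighbor in each round. In *broadcast* CONGEST, these messages must be identical.

## 3 Sufficient conditions for approximation

### 3.1 Two baselines

The randomized greedy algorithm of Jia et al. (2002) attains ratio $O(\log n)$ on weighted graphs in $O(\log^2n)$ rounds. Each of its steps computes a count, maximum, or median over a neighborhood, and a node keeps $O(1)$ numbers. It is therefore a GNN of constant width.

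For the other extreme, let a *covering instance* give some nodes $u$ a nonempty list $K_u\subseteq\mathcal N_u^*$. The task is to find the lightest set of nodes that meets all lists. The *size* of the instance is $\sum_u|K_u|$.

**Lemma 3.1.** *For fixed $\varepsilon>0$, a GNN of polylogarithmic depth and width $O(M)$ can $(1+\varepsilon)$-approximate every covering instance of size at most $M$.*

Indeed, the nodes can flood the lists, with their weights, and then apply the local rule of Fact A.1. Taking $K_u=\mathcal N_u^*$ gives ratio $1+\varepsilon$ with capacity $\tilde O(n^2)$.

### 3.2 Intermediate ratios

Between the baselines, one can trade accuracy for capacity if there are no weights.

**Theorem 3.1.** *Fix an integer $k\ge1$ and $\varepsilon>0$. On unweighted graphs, a GNN of polylogarithmic depth and width $\tilde O(n^{1+1/k})$ attains ratio $k+\varepsilon$.*

In CONGEST, weights do not get in the way.

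**Theorem 3.2.** *Fix $\varepsilon>0$. For every integer $1\le k\le\log n$, a deterministic CONGEST algorithm approximates the minimum weight dominating set within $(1+\varepsilon)k$ in $\tilde O(n^{1+1/k})$ rounds.*

All remaining proofs are in Appendix B.

## 4 Impossibility results for approximation

The main result is that, with weights, a GNN has no such trade-off.

**Theorem 4.1 (Weighted graphs).** *For sufficiently large $n$, every GNN that attains ratio $\log n/(\log\log n)^8$ on weighted graphs of diameter at most five satisfies*

$$dw\ \ge\ n^{2-O(1/\log\log n)}.$$

**Theorem 4.2 (Unweighted graphs).** *Fix an integer $k\ge1$, a ratio $\alpha<k+1$, and $\gamma\in(0,1)$. Every GNN that attains ratio $\alpha$ on unweighted graphs of diameter at most five satisfies $dw=\tilde\Omega(n^{1+1/k-\gamma})$.*

The proofs count only what a node shows to its neighbors. They therefore also bound the number of rounds in broadcast CONGEST, and Theorem 3.2 gives the following separation.

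**Corollary 4.1.** *Approximating the minimum weight dominating set within $\log n/(\log\log n)^8$ is possible in $n^{1+o(1)}$ rounds of CONGEST, but needs $n^{2-o(1)}$ rounds of broadcast CONGEST.*

This gap is nearly the largest possible, as $O(n)$ broadcast rounds simulate one CONGEST round. The rest of the section presents the three ingredients of the lower bounds.

### 4.1 From tests to covering

A *system* consists of variables with finite alphabets and a collection of tests. A *test* is a conjunction of comparisons. A *comparison* applies a function $\phi$ to one variable and a function $\psi$ to another, both with outputs in $[n]\cup\{*\}$. It holds if the outputs are equal or one of them is the wildcard $*$. Other output sets of size at most $n$ are identified with subsets of $[n]$.

An approximate solution can afford several values per variable. A *list assignment* gives each variable $v$ a set $L_v$ of values. It *satisfies* a test if some choice of one value from each relevant list makes all the comparisons hold. The choice may differ between tests. The *load* on a test is the total size of the lists of the variables it reads.

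**Lemma 4.1.** *For every $\ell\ge1$ and every test with at most $r$ comparisons, there are at most $(2r\ell)^{O(r\ell)}\log n$ check nodes, and a rule for which variable-value pairs cover which check nodes, such that:*

1. *Every satisfying assignment covers all check nodes.*
2. *Every list assignment of load at most $\ell$ that covers all check nodes satisfies the test.*

*The set of check nodes does not depend on the functions used in the comparisons.*

### 4.2 A reduction with many cuts

To get past ratio two, I overlay several communication problems, each with its own cut.

Take $t\ge4$ *hubs* and let $J=\lceil32\ln t\rceil$. Fix bipartitions $[t]=T_j^0\cup T_j^1$, for $j\in[J]$, with the following property: for any two disjoint pairs of hubs, some bipartition has one pair inside each side. Random bipartitions work with positive probability, since there are fewer than $t^4$ requirements and each fails with probability $(7/8)^J\le t^{-4}$.

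An *input* consists of nonempty sets $X_j^0,X_j^1\subseteq\Sigma$, for $j\in[J]$, in a universe $\Sigma$. It is *positive* if $X_j^0\cap X_j^1\ne\emptyset$ for all $j$, and *negative* if $X_j^0\cap X_j^1=\emptyset$ for all $j$. For a pair $e$ of hubs, set

$$X_{e,j}=\begin{cases}X_j^0&\text{if } e\subseteq T_j^0,\\ X_j^1&\text{if } e\subseteq T_j^1,\\ \Sigma&\text{otherwise.}\end{cases}$$

A *label* $\sigma\in\Sigma^J$ is *valid* for $e$ if $\sigma_j\in X_{e,j}$ for all $j$. On a positive input, a single label is valid for every pair. On a negative input, no label is valid for two disjoint pairs.

A *hub system* is a system, depending on the input, with these properties:

- Each variable $v$ has a weight $c_v\in[n]$ and is owned by a hub or by a pair of hubs.
- Each test is owned by a pair $e=\{g,g'\}$, reads only variables owned by $e$, $g$, or $g'$, and is satisfiable on its own.
- The input affects only the functions in the comparisons. Those in the tests of $e$ depend only on $X_{e,1},\dots,X_{e,J}$.

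The *graph* of a hub system has a *value node* of weight $c_v$ for every value of every variable $v$. It also has the check nodes of every test, each of weight $\max_v c_v$. Nodes inherit the owner of their variable or test. A check node is adjacent to the value nodes that cover it. Two value nodes are adjacent if both are owned by hubs, if they have the same owner, or if one is owned by a pair and the other by a hub in that pair.

Let $W=\sum_vc_v$, and let the *cost* of a list assignment be $\sum_vc_v|L_v|$.

**Lemma 4.2.** *Suppose that the graph of a hub system, built with parameter $\ell$, has at most $n$ nodes, of which $n_0$ are owned by hubs. Suppose also that:*

1. *On positive inputs, one assignment satisfies all tests.*
2. *On negative inputs, every list assignment that satisfies all tests on which its load is at most $\ell$ costs more than $\alpha W$.*

*Then every GNN that attains ratio $\alpha$ on $n$-node graphs of diameter at most five satisfies*

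$$dw=\Omega\Big(\frac{|\Sigma|}{J^2n_0\log n}\Big).$$

*If all $c_v$ equal one, this holds for unweighted graphs.*

The second condition will be verified with the help of a counting observation.

**Lemma 4.3.** *Give each hub $g$ a set $S_g$ of symbols. Suppose that each pair in a family $E$ is assigned a symbol lying in the sets of both its hubs, and that disjoint pairs are assigned different symbols. Then $|E|\le\sum_g|S_g|$.*

To see this, note that the pairs with a given symbol intersect one another. They therefore form a star or a triangle, and neither has more edges than vertices.

### 4.3 Testing a table entry against lists

Take $\Sigma=\Sigma_1\times\Sigma_2$, so that a set $X\subseteq\Sigma$ is a table. The tests must confirm that an address $(a,b)$ lies in $X$.

A first attempt is to have one test for each column $\beta$, checking that $b=\beta$ implies $(a,\beta)\in X$. A list containing two different columns evades all these tests. Checking $k$ columns at a time defeats lists of size $k$, but takes $|\Sigma_2|^k$ tests. This is the source of the exponent in Theorem 4.2.

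For Theorem 4.1, an $N\times N$ table must be tested against much longer lists with only $N^{1+o(1)}$ tests. The solution will be made to contain a long proof that its address is correct. Weights allow the many proof variables to cost about as much as the few hub variables.

**Lemma 4.4.** *There is an absolute constant $c$ with the following property. Let $s,m,\ell\ge2$ be integers, $0<\xi\le1/2$, $p\ge(sm\ell/\xi)^c$ a prime, and $N=\binom{2s}{s}^m$, with $p,N\le n$.*

*For every $X\subseteq[N]\times[N]$, there is a system with address variables $\mathsf a,\mathsf b$ over $[N]$ and auxiliary variables with at most $p^{2s+1}$ values each. It has at most $Np^{m+5s+1}$ tests. Each test has $5m$ comparisons and reads $\mathsf a$, $\mathsf b$, and $4m$ auxiliary variables. Every variable is read by some test, and only the functions applied to $\mathsf a$ depend on $X$. Moreover:*

1. *Every $(a,b)\in X$ extends to an assignment that satisfies all tests.*
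2. *If all lists have size at most $\ell$, then for all but a $\xi$ fraction of the tests, every satisfying choice from the lists has $(a,b)\in X$.*

## 5 Conclusion

This work determined the capacity that message-passing networks need to approximate the minimum dominating set. On unweighted graphs, capacity $n^{1+1/k}$ corresponds to ratios between $k$ and $k+1$. On weighted graphs, capacity $n^{2-\varepsilon}$ cannot improve the logarithmic ratio by more than a power of $\log\log n$. The latter limitation is absent from CONGEST, so it could not have been found by transferring bounds from that model.

## A Imported results

The proofs use three published results.

**Fact A.1** (Ghaffari et al., 2017, with the network decomposition of Rozhoň & Ghaffari, 2020). *Covering instances have a deterministic $(1+\varepsilon)$-approximation that is local in the following sense. The decision of $v$ is a function of the lists held by nodes within $h=\mathrm{poly}(\log n/\varepsilon)$ steps of $v$, and of the weights of their members. A step joins $u$ to a member of $K_u$, in either direction.*

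**Fact A.2** (Kalyanasundaram & Schnitger, 1992). *Two parties with shared randomness need $\Omega(|\Sigma|)$ bits to decide, with error at most $1/3$, whether their subsets of $\Sigma$ intersect.*

This remains true for nonempty subsets, since emptiness can be announced with two bits.

For the third fact, let $\mathbb F$ be the field of prime size $p$. The degree of a polynomial means its total degree. A *line table* $D$ assigns to each affine line $\Lambda\subseteq\mathbb F^{2s}$ a polynomial $D_\Lambda$ of degree at most $s$ on that line. Below, $\Lambda$ is a uniformly random line and $u$ is a uniformly random point on it.

**Fact A.3** (Arora & Sudan, 2003). *There is an absolute constant $c_0\ge1$ with the following property. Let $s\ge2$, $0<\eta\le1/2$, and $p\ge(s/\eta)^{c_0}$. If $f:\mathbb F^{2s}\to\mathbb F$ satisfies $\Pr[D_\Lambda(u)=f(u)]\ge\eta$ for some line table $D$, then some polynomial of degree at most $s$ agrees with $f$ on at least an $\eta^{c_0}$ fraction of the points.*

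I also use the Schwartz–Zippel lemma and the following Chernoff bound: a sum of independent indicators with mean at most $R/6$ reaches $R$ with probability at most $2^{-R}$.

## B Deferred proofs

### B.1 Proof of Theorem 3.1

Let $\varepsilon\le1$, and suppose first that the network knows an integer $g$ with $g\le\mathrm{OPT}<2g$.

Select each node with probability $\varepsilon g/n$. With probability at least $0.9-o(1)$, this selects at most $10\varepsilon\,\mathrm{OPT}$ nodes and dominates every $u$ with $|\mathcal N_u^*|\ge3n\ln n/(\varepsilon g)$.

Then run phases $i=1,\dots,k$. In phase $i$, sample each undominated node with probability

$$\min\{1,\ 12g\ln n/n^{1-i/k}\},$$

and use Lemma 3.1 to select a set that dominates the sample.

I claim that, with high probability, fewer than $n^{1-i/k}$ nodes are undominated after phase $i$. Suppose that at most $n^{1-(i-1)/k}$ are undominated before it. With high probability, the sample then has $O(gn^{1/k}\log n)$ nodes, so its covering instance has size $O(n^{1+1/k}\log^2n/\varepsilon)$. Hence Lemma 3.1 applies and selects at most $(1+\varepsilon)\mathrm{OPT}\le4g$ nodes.

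There are at most $n^{8g}$ sets of at most $4g$ nodes. A fixed set that would leave at least $n^{1-i/k}$ nodes undominated dominates the sample with probability at most $n^{-12g}$. A union bound proves the claim.

After phase $k$ every node is dominated, and at most $(10\varepsilon+k(1+\varepsilon))\mathrm{OPT}$ nodes have been selected.

To remove the knowledge of $g$, run the procedure for every power of two up to $n$. States that overflow are truncated, and a node left undominated by a run adds itself to that run's solution. Each node then forms a list with one of its dominators from each run. This covering instance has size $O(n\log n)$, and the output of every run is feasible for it. One more application of Lemma 3.1 comes within $1+\varepsilon$ of the best run. Rescaling $\varepsilon$ completes the proof. ∎

### B.2 Proof of Theorem 3.2

The algorithm has $k$ stages. Each receives a set $U$ of nodes to dominate, initially all nodes. It passes a subset $U'$ with $|U'|\le\frac23n^{-1/k}|U|$ to the next stage, and dominates $U\setminus U'$ at cost at most $(1+\varepsilon)\mathrm{OPT}$. Nothing is left after $k$ stages.

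Take $h$ from Fact A.1 and let $B=3(2h+1)n^{1+1/k}$. Following Minsky et al. (2003), encode the neighborhood of $u$ as the polynomial $P_u(Y)=\prod_{v\in\mathcal N_u}(Y-v)$ over a prime field of size in $(n,2n]$.

**Reserving routes.** Maintain the set $F$ of edges that carry at least $B$ reserved routes. For $x=1,\dots,n$ in turn, grow a breadth-first tree of depth $2h+1$ from $x$, using the edges that are outside $F$ or incident to $x$. Reserve the tree path to $x$ from every node of $U$ that is reached. Growing a tree and counting the routes through its edges takes $O(h)$ rounds.

The routes have total length at most $(2h+1)n|U|$, so in the end $|F|\le\frac13n^{-1/k}|U|$. Let $U'$ be the set of nodes of $U$ incident to $F$. It has the required size.

Once an edge is in $F$, it is used only by the trees rooted at its two endpoints. Thus no edge carries more than $B+3n$ routes. Send $(u,x,P_u(x))$ along each route from $u$ to $x$. Advancing all packets one hop at a time takes $O(hB)$ rounds.

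**Solving the instance.** Consider the covering instance with $K_u=\mathcal N_u^*$ for $u\in U\setminus U'$. All its steps avoid $F$. Let $y(v)$ be a node of largest degree in $G$ among those within distance $h$ of $v$ in $G-F$. It can be found in $O(h)$ rounds. Announce the weights, the degrees, the set $U\setminus U'$, and the pairs $(v,y(v))$ to all nodes. Let each node also pass the values delivered to it to its neighbors. This takes $O(n)$ rounds.

Suppose that $u\in U\setminus U'$ is within $h$ steps of $v$, and let $x\in\mathcal N^*_{y(v)}$. There is a path from $x$ to $u$ of length at most $2h+1$ that avoids $F$, except possibly at its first edge. Since $F$ only grows, the tree of $x$ reached $u$.

Hence $y(v)$ knows $P_u$ at $\deg y(v)+1>\deg u$ points and recovers $\mathcal N_u$. It can therefore compute the decision that Fact A.1 prescribes for $v$. Announcing all decisions takes $O(n)$ further rounds. ∎

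### B.3 Proof of Lemma 4.1

Let $K=(2r\ell)^2$. A random map $[n]\to[K]$ is injective on a given set of at most $2r\ell$ elements with probability at least $1/2$. There are at most $(n+1)^{2r\ell}$ such sets. So there is a family $\mathcal H$ of $O(r\ell\log n)$ maps such that each of these sets is mapped injectively by some member. Extend every $h\in\mathcal H$ by $h(*)=*$.

A *signature* consists of a variable of the test, together with one entry of $[K]\cup\{*\}$ for each side of a comparison that reads this variable. There are at most $2r(K+1)^{2r}$ signatures. The $h$-signature of a variable-value pair is obtained by applying $h$ to the outputs of the corresponding functions. Call a set of signatures *solvable* if one can choose from it one signature per variable so that all comparisons hold between the entries.

The check nodes are the pairs $(h,S)$, where $h\in\mathcal H$ and $S$ is an unsolvable set of at most $\ell$ signatures. Their number is as claimed. A variable-value pair covers $(h,S)$ if its $h$-signature is *not* in $S$.

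The $h$-signatures of a satisfying assignment form a solvable set, so they cannot all lie in an unsolvable $S$. This proves the first claim.

For the second, the listed values produce at most $2r\ell$ outputs. Choose $h$ injective on them, and let $S$ be the set of their $h$-signatures. If $S$ were unsolvable, $(h,S)$ would be an uncovered check node. So $S$ is solvable, and by injectivity the corresponding values satisfy the test. ∎

### B.4 Proof of Lemma 4.2

**The graph.** Pad the graph to $n$ nodes with copies of one check node, having the same owner and neighbors. The nodes, ids, and weights do not depend on the input. Each test is satisfiable, so every check node has a neighbor. It follows that the graph is connected and has diameter at most five.

On a positive input, the value nodes of a satisfying assignment form a dominating set. Thus $\mathrm{OPT}\le W$.

On a negative input, take any dominating set and replace each check node in it by a neighbor. The weight does not increase. As check nodes are pairwise non-adjacent, the result is a list assignment that covers all check nodes. By Lemma 4.1 and the second condition, $\mathrm{OPT}>\alpha W$.

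Say that the network *accepts* if the nodes it selects weigh at most $\alpha W$. It accepts positive inputs with probability at least $2/3$ and negative inputs with probability at most $1/3$.

**Simulating one cut.** Fix $j$. Suppose that Alice knows $X_j^0$, Bob knows $X_j^1$, and both know the other sets and all the network's random bits.

Alice simulates the nodes owned by hubs in $T_j^0$ and by pairs that meet $T_j^0$. Bob does the same for $T_j^1$. Pairs that cross the bipartition are simulated by both players, which is possible because they have $X_{e,j}=\Sigma$.

Each player knows all edges incident to the nodes they simulate. Moreover, every neighbor of such a node is either simulated by the same player or owned by a hub. It therefore suffices to exchange the states of the $n_0$ hub nodes at each layer. With a final exchange of selected weights, the players learn whether the network accepts using $C=O(dwn_0\log n)$ bits.

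**Combining the cuts.** Let $\mathcal D_1$ and $\mathcal D_0$ be any distributions on intersecting and on disjoint pairs of nonempty sets, respectively. Let $q_j$ be the acceptance probability when the first $j$ pairs of the input are drawn from $\mathcal D_1$ and the rest from $\mathcal D_0$, independently. Since $q_J-q_0\ge1/3$, some $j$ has $q_j-q_{j-1}\ge1/(3J)$.

Fixing the other pairs and the random bits gives a deterministic $C$-bit protocol whose acceptance probability under $\mathcal D_1$ exceeds that under $\mathcal D_0$ by at least $1/(3J)$.

This holds for all $\mathcal D_1$ and $\mathcal D_0$. By the minimax theorem, a single randomized $C$-bit protocol has this gap between every intersecting pair and every disjoint pair. Repeating it $O(J^2)$ times decides disjointness, so Fact A.2 gives $CJ^2=\Omega(|\Sigma|)$. ∎

### B.5 Proof of Lemma 4.4

I first record the standard list form of the low-degree test.

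**Claim B.1.** *There is an absolute constant $c_1$ such that the following holds when $0<\eta\le1/2$ and $p\ge(s/\eta)^{c_1}$. For every $f:\mathbb F^{2s}\to\mathbb F$ and every line table $D$, there is a set $\mathcal P$ of at most $\eta^{-c_1}$ polynomials of degree at most $s$ with*

$$\Pr\big[D_\Lambda(u)=f(u)\ \text{ and }\ f(u)\ne P(u)\text{ for all }P\in\mathcal P\big]\le\eta.$$

*Proof.* Let $\zeta=\eta^{c_0}/2$. Let $\mathcal P$ contain the polynomials of degree at most $s$ that agree with $f$ on at least a $\zeta$ fraction of the points. Two of them agree with each other on at most an $s/p$ fraction, so inclusion–exclusion gives $|\mathcal P|\le2/\zeta$ when $c_1$ is large. Call $u$ *explained* if $f(u)=P(u)$ for some $P\in\mathcal P$.

Redraw $f$ at random on the explained points. There are at most $p^{8^s}$ polynomials of degree at most $s$. Each matches $\zeta p^{2s}$ of the redrawn values with probability at most $2^{-\zeta p^{2s}}$. Fix an outcome in which none does.

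If the claim failed, the redrawn function would pass the test with probability at least $\eta$. By Fact A.3, some $P$ would agree with it on a $2\zeta$ fraction of the points. Then $P$ would agree with $f$ on at least $\zeta p^{2s}$ unexplained points. This puts $P$ in $\mathcal P$ and makes those points explained, a contradiction. ∎

**Encoding the table.** The polynomials of degree at most $s$ in $s$ variables form a space of dimension $\binom{2s}{s}$. Since $p>s$, there is a set $H\subseteq\mathbb F^s$ of that size on which any values can be interpolated. Identify the column indices $[N]$ with $H^m$, and write $b=(b_1,\dots,b_m)$.

Interpolating block by block gives, for each row $a$, a polynomial $F_a$ on $(\mathbb F^s)^m$ of degree at most $s$ in each block. It satisfies $F_a(b)=1$ if $(a,b)\in X$, and $F_a(b)=0$ for the other $b\in H^m$.

Next, fix a multiset $Z$ of $p|H|$ points of $\mathbb F^s$ such that every nonzero polynomial of degree at most $s+1$ vanishes on at most a $p^{-1/2}$ fraction of $Z$. A random multiset works. Indeed, $\binom{2s+1}{s}\le2|H|$, so there are at most $p^{2|H|}$ such polynomials. Each has at most $(s+1)|H|$ zeros in $Z$ in expectation, and reaches $\sqrt p\,|H|$ zeros with probability at most $2^{-\sqrt p|H|}$.

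**The variables.** For each level $i\in[m]$ and prefix $\pi\in Z^{i-1}$, there are four families of auxiliary variables.

| *variable* | *further indices* | *value* |
|---|---|---|
| $\mathsf A[\pi,z]$ | $z\in Z$ | $(\beta,y,\rho)\in H\times\mathbb F\times\mathbb F^s$, with $y=1$ if $i=1$ |
| $\mathsf B[\pi,z,\lambda,\mu]$ | $z\in Z,\ \lambda\in\mathbb F^s,\ \mu\in\mathbb F^{2s}$ | a univariate polynomial of degree at most $s$ |
| $\mathsf C[\pi,u]$ | $u\in\mathbb F^{2s}$ | an element of $\mathbb F$ |
| $\mathsf D[\pi,\Lambda]$ | a line $\Lambda\subseteq\mathbb F^{2s}$ | a polynomial of degree at most $s$ on $\Lambda$ |

**The tests.** There is one test for each $\omega=(z_1,\dots,z_m,\lambda,\mu,\mu',\theta)$, where

$$z_i\in Z,\qquad\lambda\in\mathbb F^s,\qquad\mu\in\mathbb F^{2s},\qquad\mu'\in\mathbb F^{2s}\setminus\{0\},\qquad\theta\in\mathbb F\setminus\{0\}.$$

All levels share $\lambda,\mu,\mu',\theta$, which keeps the number of tests below $Np^{m+5s+1}$.

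At level $i$, put $\pi=(z_1,\dots,z_{i-1})$ and $u_i=(z_i,\lambda)+\theta\mu$. Let $\Lambda_i$ be the line through $u_i$ in direction $\mu'$. Write $(\beta_i,y_i,\rho_i)$, $B_i$, $C_i$, and $D_i$ for the values of $\mathsf A[\pi,z_i]$, $\mathsf B[\pi,z_i,\lambda,\mu]$, $\mathsf C[\pi,u_i]$, and $\mathsf D[\pi,\Lambda_i]$. Define

$$y_i^+=y_i+\langle z_i-\beta_i,\rho_i\rangle,\qquad y_{m+1}=F_a(z_1,\dots,z_m).$$

For every $i\in[m]$, the test makes five comparisons:

$$\beta_i=b_i,\qquad y_i^+=y_{i+1},\qquad\langle\lambda,\rho_i\rangle=B_i(0),\qquad B_i(\theta)=C_i,\qquad C_i=D_i(u_i).$$

Each side is a function of a single variable, and only $F_a$ depends on $X$.

**First claim.** Let $(a,b)\in X$. For a prefix $\pi$ at level $i$, put $Q_\pi(Y)=F_a(\pi,Y,b_{i+1},\dots,b_m)$. Expanding around $b_i$ gives

$$Q_\pi(Y)=Q_\pi(b_i)+\langle Y-b_i,R_\pi(Y)\rangle,$$

where the $s$ components of $R_\pi$ have degree at most $s-1$. Set $\mathsf A[\pi,z]=(b_i,Q_\pi(b_i),R_\pi(z))$. Then $y_1=F_a(b)=1$ and $y_i^+=Q_\pi(z_i)=y_{i+1}$.

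The polynomial $P_\pi(Y,Y')=\langle Y',R_\pi(Y)\rangle$ has degree at most $s$ on $\mathbb F^{2s}$. Let $\mathsf C$ and $\mathsf D$ hold its values and its restrictions to lines. Let $\mathsf B[\pi,z,\lambda,\mu]$ be $\theta\mapsto P_\pi((z,\lambda)+\theta\mu)$. The remaining comparisons then hold as well.

**Second claim.** Enlarging a list only adds satisfying choices, so assume that each list has exactly $\ell$ entries, repetitions allowed. Set $\eta=\xi/(2m\ell^2)$.

For each prefix $\pi$, the lists of $\mathsf C[\pi,\cdot]$ form $\ell$ functions, and those of $\mathsf D[\pi,\cdot]$ form $\ell$ line tables. Apply Claim B.1 to all $\ell^2$ combinations, and let $\mathcal P_\pi$ be the union of the resulting sets. It depends only on $\pi$ and has at most $M=\ell^2\eta^{-c_1}$ members.

For uniformly random $\omega$, consider four bad events at level $i$.

1. Some listed $C_i$ and $D_i$ satisfy $C_i=D_i(u_i)$, but $C_i\ne P(u_i)$ for all $P\in\mathcal P_\pi$. Given $\pi$, the pair $(\Lambda_i,u_i)$ is a uniformly random line with a uniformly random point. The probability is therefore at most $\ell^2\eta$.

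2. For some listed $B_i$ and some $P\in\mathcal P_\pi$, the polynomials $B_i$ and $T\mapsto P((z_i,\lambda)+T\mu)$ differ, but agree at $\theta$. Neither polynomial depends on $\theta$, so the probability is at most $\ell Ms/(p-1)$.

3. For some listed $\rho_i$ and some $P\in\mathcal P_\pi$, the polynomials $\langle\cdot,\rho_i\rangle$ and $P(z_i,\cdot)$ differ, but agree at $\lambda$. Neither depends on $\lambda$, so the probability is at most $\ell Ms/p$.

4. Some nonzero polynomial of the form
$$\Phi(Y)=F_a(\pi,Y,b_{i+1},\dots,b_m)-y-\sum_{k=1}^s(Y_k-b_{i,k})\,P(Y,\mathbf e_k)$$
vanishes at $z_i$. Here $a$ and $b$ are listed, $P\in\mathcal P_\pi$, and $\mathbf e_k$ is the $k$-th unit vector. The scalar $y$ is $1$ if $i=1$, and otherwise is one of the $\ell$ values of $y_{i-1}^+$ that the lists allow. These at most $\ell^3M$ polynomials have degree at most $s+1$ and are determined by $\pi$. By the choice of $Z$, the probability is at most $\ell^3M/\sqrt p$.

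Over all levels, the first event has probability at most $\xi/2$. Since $M$ is polynomial in $m\ell/\xi$, the other three together have probability at most $\xi/2$ when $c$ is large enough.

Suppose that no bad event occurs, and that a satisfying choice has $(a,b)\notin X$. I show by induction that, for $i=1,\dots,m+1$,

$$y_i\ne F_a(z_1,\dots,z_{i-1},b_i,\dots,b_m).\tag{1}$$

For $i=1$, this says $1\ne0$. Assume (1) for some $i\le m$. The last three comparisons, and the absence of the first three events, give in turn

$$C_i=P(u_i)\ \text{ for some }P\in\mathcal P_\pi,\qquad B_i(0)=P(z_i,\lambda),\qquad\rho_{i,k}=P(z_i,\mathbf e_k)\ \text{ for all }k.$$

Form $\Phi$ from this $P$, the chosen $a$ and $b$, and $y=y_i$. This value of $y$ is allowed, because $y_1=1$ and $y_i=y_{i-1}^+$ for $i>1$. By (1), $\Phi(b_i)\ne0$. The fourth event does not occur, so

$$0\ne\Phi(z_i)=F_a(z_1,\dots,z_i,b_{i+1},\dots,b_m)-y_i^+,$$

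where $\beta_i=b_i$ was used. As $y_i^+=y_{i+1}$, this is (1) for $i+1$.

For $i=m+1$, statement (1) contradicts the definition of $y_{m+1}$. ∎

### B.6 Proof of Theorem 4.1

**Parameters.** Set

$$\alpha=\frac{\log n}{(\log\log n)^8},\qquad t=\lceil\log n\rceil,\qquad m=\lceil(\log\log n)^2\rceil,\qquad r=J(5m+4),\qquad\ell=\lceil10\alpha r\rceil.$$

Then $J=O(\log\log n)$, $r=O((\log\log n)^3)$, and $\ell=O(\log n/(\log\log n)^5)$.

Let $\xi=1/(10J)$. Let $p$ be a prime between $(\log n)^{c_2}$ and $2(\log n)^{c_2}$, for a large absolute constant $c_2$. The integer $s\le(\log n)/m$ is fixed below. Put $N=\binom{2s}{s}^m$ and $\Sigma=[N]\times[N]$.

**Fingerprints.** Associate with each $a\in[N]$ a distinct univariate polynomial $\hat a$ over $\mathbb F$ of degree below $\kappa=\lceil\log n\rceil$. The *fingerprint* of a label $\sigma=(a_j,b_j)_{j\in[J]}$ at $\tau\in\mathbb F$ is

$$\hat\sigma(\tau)=\big(\hat a_j(\tau),\hat b_j(\tau)\big)_{j\in[J]}\in\mathbb F^{2J}.$$

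**The system.** For each $\tau\in\mathbb F$, hub $g$ owns a variable $\mathsf h_{g,\tau}$ with alphabet $\mathbb F^{2J}$. For each $j$, pair $e$ owns a copy of the variables of Lemma 4.4 for the table $X_{e,j}$. The values of its $2J$ address variables form a label $\sigma$.

There is one test for each triple $(e,\tau,\omega)$. It runs test $\omega$ of Lemma 4.4 in all $J$ copies owned by $e$. It also requires $\mathsf h_{g,\tau}=\hat\sigma(\tau)$ for both $g\in e$, which takes $4J$ comparisons. In total, it has $r$ comparisons and reads $2+J(4m+2)\le r$ variables.

The weight of a variable is the number of tests that read it. Hence the cost of a list assignment is the sum of its loads. If there are $T$ tests, then $W\le rT$.

Every pair has a valid label, because the input sets are nonempty. So each test is satisfiable. On a positive input, a label valid for all pairs gives an assignment that satisfies all tests, by the first claim of Lemma 4.4.

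**Size.** The number of tests is at most $t^2Np^{m+5s+2}$. Each test contributes at most $rp^{2s+1}$ auxiliary value nodes and at most $(2r\ell)^{O(r\ell)}\log n$ check nodes. The address variables contribute at most $t^2JN$ nodes, and the hubs contribute

$$n_0=tp^{2J+1}=2^{O((\log\log n)^2)}.$$

Both $(s+m)\log p$ and $r\ell\log(2r\ell)$ are $O(\log n/\log\log n)$. So there is an absolute constant $c_3$ such that, for every $s\le(\log n)/m$, the numbers of nodes and of tests are at most $Nn^{c_3/\log\log n}$.

Choose the largest $s$ with $N\le n^{1-c_3/\log\log n}$. It satisfies $s\le(\log n)/m$, because $N\ge2^{sm}$. The graph now has at most $n$ nodes and its weights lie in $[n]$. Increasing $s$ by one multiplies $N$ by at most $4^m$, so

$$N\ge n^{1-O(1/\log\log n)}.$$

**Negative inputs.** Suppose that a list assignment costs at most $\alpha W$ and satisfies every test on which its load is at most $\ell$. Its average load is at most $\alpha r\le\ell/10$. So at least a $0.9$ fraction of the tests have load at most $\ell$ and are satisfied. Empty every list of size greater than $\ell$. These tests remain satisfied.

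Call $(e,\omega)$ *bad* if $\omega$ is exceptional, in the sense of the second claim of Lemma 4.4, for one of the $J$ copies owned by $e$. At most a $J\xi=0.1$ fraction of the pairs $(e,\omega)$ are bad.

The lists of all address variables together contain at most $t^2J\ell$ values. Call $\tau$ *bad* if $\hat a(\tau)=\hat a'(\tau)$ for two distinct such values $a,a'$. The fraction of bad $\tau$ is at most $(t^2J\ell)^2\kappa/p\le0.1$, for large $c_2$.

Thus at least a $0.7$ fraction of the tests $(e,\tau,\omega)$ are satisfied and have neither $(e,\omega)$ nor $\tau$ bad. By averaging, there is a $\tau$ that is not bad and for which at least $0.7\binom t2$ pairs $e$ have such a test.

For each of these pairs, a satisfying choice gives a label $\sigma_e$ made of listed values. This label is valid for $e$, because $(e,\omega)$ is not bad. Its fingerprint $\hat\sigma_e(\tau)$ lies in the list of $\mathsf h_{g,\tau}$ for both $g\in e$.

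If $e$ and $e'$ are disjoint, then $\sigma_e\ne\sigma_{e'}$, because the input is negative. Since $\tau$ is not bad, their fingerprints differ as well. Lemma 4.3 now gives

$$0.7\binom t2\le t\ell,$$

which is false for large $n$, as $\ell=o(t)$.

Both conditions of Lemma 4.2 therefore hold, and

$$dw=\Omega\Big(\frac{N^2}{J^2n_0\log n}\Big)\ge n^{2-O(1/\log\log n)}.\qquad∎$$

### B.7 Proof of Theorem 4.2

**Parameters.** Choose a constant $t\ge4$ with $(k+1)(1-(2k+1)/t)>\alpha$. Then choose an integer $\kappa\ge2J/\gamma$, and finally a large integer $\nu$. Let $p$ be a prime between $n^{1/\kappa}$ and $2n^{1/\kappa}$.

Take $\Sigma=[N]\times[q]$, with $N,q\le n$ fixed below. Since $p^\kappa\ge n$, fingerprints can be defined as in Appendix B.6, using polynomials of degree below $\kappa$. Distinct labels then have equal fingerprints at fewer than $\kappa$ points.

**The system.** Hub $g$ owns variables $\mathsf h_{g,\tau}$ over $\mathbb F^{2J}$, for $\tau=1,\dots,\nu$. Each pair $e$ owns $2J$ address variables, whose values form a label $\sigma=(a_j,b_j)_{j\in[J]}$. All weights are one, so

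$$W=t\nu+2J\binom t2.$$

Set $\ell=(k+1)W$.

There is a test for each pair $e$ and each $k$-tuple $S$ of elements of $[J]\times[q]$. It requires $\mathsf h_{g,\tau}=\hat\sigma(\tau)$ for both $g\in e$ and all $\tau\le\nu$. For each $(j,\beta)$ in $S$, it also requires

$$b_j=\beta\ \Longrightarrow\ (a_j,\beta)\in X_{e,j}.$$

This implication is a single comparison. One side is the indicator of $(a_j,\beta)\in X_{e,j}$. The other is $1$ if $b_j=\beta$, and $*$ otherwise.

A label valid for $e$, together with its fingerprints, satisfies all tests of $e$. So each test is satisfiable, and the first condition of Lemma 4.2 holds.

Each test has $O(1)$ comparisons and hence $O(\log n)$ check nodes. The hubs own $n_0=t\nu p^{2J}=O(n^\gamma)$ nodes. The whole graph has $O(N+q^k\log n+n^\gamma)$ nodes, which is at most $n$ for suitable $N=\Theta(n)$ and $q=\Theta((n/\log n)^{1/k})$.

**Negative inputs.** Suppose that a list assignment costs at most $\alpha W$ and satisfies all tests of load at most $\ell$. As $\alpha W\le\ell$, it satisfies every test.

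Say that hub $g$ *holds* $\sigma$ if $\hat\sigma(\tau)$ is listed for $\mathsf h_{g,\tau}$ at every $\tau\le\nu$. Call a hub *poor* if it holds at most $k$ labels.

Let $e$ be a pair of poor hubs. I claim that both hold a common label valid for $e$. Otherwise, each of their at most $k$ common labels has an index $j$ with $(a_j,b_j)\notin X_{e,j}$. Put the corresponding pairs $(j,b_j)$ in $S$, padding it to length $k$. Any satisfying choice for the test $(e,S)$ must use a common label, and each common label violates one of the implications. This is a contradiction.

If there are $t'$ poor hubs, Lemma 4.3 applied to the labels they hold gives $\binom{t'}2\le t'k$. Hence $t'\le2k+1$.

Every other hub holds $k+1$ labels, whose fingerprints are pairwise distinct at all but $(k+1)^2\kappa$ positions. The cost is therefore at least

$$(t-2k-1)(k+1)\big(\nu-(k+1)^2\kappa\big).$$

As $\nu$ grows, the ratio of this quantity to $W$ tends to $(k+1)(1-(2k+1)/t)>\alpha$. For a large constant $\nu$, the cost thus exceeds $\alpha W$, a contradiction.

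Lemma 4.2 now gives

$$dw=\Omega\Big(\frac{Nq}{n^\gamma\log n}\Big)=\tilde\Omega\big(n^{1+1/k-\gamma}\big).\qquad∎$$
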